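# Oracle complexity of equilibrium problems in 2-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hieu, Muu, Quy and Duong studied pseudomonotone equilibrium problems with a Lipschitz-type condition of product form in 2-uniformly convex and uniformly smooth Banach spaces. They obtained strong convergence under each of three additional hypotheses. We show that these hypotheses lead to three different worst-case costs. Let $\kappa\ge2000$ be the condition number and $\alpha$ the convexity constant of the space. We count the evaluations $x\mapsto f(x,\cdot)$ that a deterministic method needs to reduce a known bound on the error by a factor $\varepsilon\le1/32$. In the worst case over all such spaces, and up to absolute constants, this number is

- $\kappa\log(1/\varepsilon)$ if $f$ is strongly convex in its second argument and $\varepsilon\le1/\kappa$;
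- $\kappa\min\{\kappa,1/\alpha\}\log(1/\varepsilon)$ if $f$ is strongly concave in its first argument;
- $(\kappa/\alpha)\log(1/\varepsilon)$ if $f$ is strongly pseudomonotone and $\kappa\ge2000\log_2^3(2/\alpha)$.

All the examples are finite dimensional. The last lower bound also holds for randomized methods.

**Keywords** Equilibrium problem · Oracle complexity · Lipschitz-type condition · Uniform convexity · James tree norm

**Mathematics Subject Classification** 90C33 · 90C60 · 47J20 · 46B20

## 1 Introduction

This paper asks how many values of a bifunction are needed to solve an equilibrium problem in a Banach space $E$. Given a nonempty closed convex set $C\subset E$ and $f:C\times C\to\mathbb R$ vanishing on the diagonal, the problem [1] reads

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C. \tag{EP}$$

Extragradient methods for (EP) go back to [4, 17]. Hieu, Muu, Quy and Duong [7] gave Banach space versions which, like Popov's method [16], evaluate one function $f(x,\cdot)$ per iteration. They assume pseudomonotonicity and the Lipschitz-type condition

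$$f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\,\|y-z\|,\qquad x,y,z\in C, \tag{LC}$$

which implies the condition of Mastroeni [13]. The stepsizes of their first algorithm are bounded by $(\sqrt2-1)\alpha/L$, where $\alpha$ is the 2-uniform convexity constant of $E$.

Strong convergence is proved in [7, Theorem 4.1, Remarks 4.11 and 4.12] under any one of the following hypotheses. The first two are taken there from [11]. We state all three with a uniform modulus $\gamma>0$.

- **(CX)** Each $f(x,\cdot)$ is $\gamma$-strongly convex.
- **(CV)** Each $-f(\cdot,y)$ is $\gamma$-strongly convex.
- **(SP)** $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.

No rates are given in [7]. It is natural to ask which rates are possible, and whether the factor $\alpha$ in the stepsize reflects a cost that every method must pay.

Put $\kappa=L/\gamma$. For variational inequalities, mirror-prox techniques give upper bounds of order $(\kappa/\alpha)\log(1/\varepsilon)$; see [2, 14]. The lower bounds known to us for strongly monotone variational inequalities are Euclidean and have order $\kappa\log(1/\varepsilon)$; see, e.g., [8, 19]. Non-Euclidean lower bounds exist for smooth convex minimization [5] and for monotone operators on an $\ell_1$ ball [12]. These results do not determine the dependence on $\alpha$ for the three classes above.

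For $\kappa\ge2000$ and $\varepsilon\le1/32$, we prove the following orders for the worst-case number of evaluations.

| Hypothesis | Order | Further restriction |
|---|---|---|
| (CX) | $\kappa\log(1/\varepsilon)$ | $\varepsilon\le1/\kappa$ |
| (CV) | $\kappa\min\{\kappa,1/\alpha\}\log(1/\varepsilon)$ | none |
| (SP) | $(\kappa/\alpha)\log(1/\varepsilon)$ | $\kappa\ge2000\log_2^3(2/\alpha)$ |

Thus the factor $1/\alpha$ can be removed under (CX) and capped at $\kappa$ under (CV). Under (SP) it must be paid in full, even when it is exponential in $\kappa^{1/3}$. This last bound is our main result. For small $\alpha$, its example cannot be a Lipschitz variational inequality (Remark 5.2).

Sect. 2 fixes the model, and Sect. 3 proves the upper bounds. Sect. 4 gives the lower bounds under (CX) and (CV), and Sect. 5 the one under (SP). Sect. 6 lists what remains open.

## 2 Preliminaries

For $0<\alpha\le1$, let $\mathcal E_\alpha$ be the class of uniformly smooth real Banach spaces whose normalized duality mapping $J$ satisfies

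$$\phi(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge\alpha\|x-y\|^2.$$

This $\alpha$ is the constant of [7, Lemma 2.2]. A function $\psi$ is *$\mu$-strongly convex* if

$$\psi(tx+(1-t)y)\le t\psi(x)+(1-t)\psi(y)-\tfrac\mu2t(1-t)\|x-y\|^2,\qquad 0\le t\le1.$$

In a space of class $\mathcal E_\alpha$, the function $\frac12\|\cdot\|^2$ is $\alpha$-strongly convex. If $\mu>0$, a lower semicontinuous $\mu$-strongly convex function on a nonempty closed convex set has a minimizer $x$, and $\psi(y)\ge\psi(x)+\frac\mu2\|y-x\|^2$ on that set.

**Condition S.** The following assumptions are always in force.

(S1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.

(S2) $f$ satisfies (LC).

(S3) $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is upper semicontinuous on line segments.

(S4) Problem (EP) has a solution $x^*$.

Each of (CX), (CV) and (SP) makes $x^*$ unique. In our examples $E$ is finite dimensional, $f$ is continuous, and each $f(x,\cdot)$ extends to a finite convex function on $E$. Hence they also meet all the regularity assumptions of [7].

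**Definition 2.1** A *method* knows $E$, $C$, $L$, $\gamma$, a point $\bar x\in C$ and a number $R\ge\|\bar x-x^*\|$. It chooses points $x\in C$ adaptively and receives for each the whole function $f(x,\cdot)$. This counts as one *evaluation*. Finally it outputs $\hat x\in C$, and it *succeeds* if $\|\hat x-x^*\|\le\varepsilon R$.

For $\kappa\ge1$ and $0<\varepsilon<1$, let $\mathcal T_{\rm SP}(\kappa,\alpha,\varepsilon)$ be the least $T$ with the following property: for all such data with $E\in\mathcal E_\alpha$ and $L/\gamma=\kappa$, some deterministic method succeeds within $T$ evaluations for every $f$ satisfying Condition S and (SP). Define $\mathcal T_{\rm CX}$ and $\mathcal T_{\rm CV}$ likewise.

As in [15], all other computation is free. In particular, a method may solve any proximal subproblem exactly.

**Lemma 2.1** *Under (CV), for all $x,y\in C$,*

$$f(y,x^*)\le-\tfrac\gamma2\|y-x^*\|^2,\qquad |f(x,y)+f(y,x)|\le L\|x-y\|^2.$$

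**Proof** As in [7, Remark 4.12], (S1) and (CV) give

$$0\ge f(x^*+t(y-x^*),x^*)\ge tf(y,x^*)+\tfrac\gamma2t(1-t)\|y-x^*\|^2.$$

Divide by $t$ and let $t\downarrow0$ to get the first inequality.

Taking $z=x$ in (LC) gives $f(x,y)+f(y,x)\ge-L\|x-y\|^2$. For the opposite bound, put $a_i=x+\frac ik(y-x)$. Repeated use of (LC), in both directions along the segment, yields

$$f(x,y)+f(y,x)\le\sum_{i=0}^{k-1}\big(f(a_i,a_{i+1})+f(a_{i+1},a_i)\big)+L\|x-y\|^2.$$

By concavity, $f(a_{i-1},a_i)+f(a_{i+1},a_i)\le0$ for $0<i<k$. So the sum is at most $f(a_1,x)+f(a_{k-1},y)$, whose upper limit as $k\to\infty$ is nonpositive by (S3). $\square$

In the examples, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product. Let $m_\alpha$ be the largest power of two not exceeding $\max\{1,1/(2\alpha)\}$. Then $1/(4\alpha)<m_\alpha\le1/\alpha$.

**Lemma 2.2** *Let $m\le m_\alpha$ be a positive integer, and let $\nu$ be a norm on a finite dimensional Euclidean space with $m^{-1/2}|x|\le\nu(x)\le|x|$. Put*

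$$q(x)=\min_p\{\nu(p)^2+|x-p|^2\},\qquad \|x\|^2=q(x)+|x|^2/m.$$

*Then $\sqrt q$ and $\|\cdot\|$ are norms, the space with norm $\|\cdot\|$ belongs to $\mathcal E_\alpha$, and*

$$\tfrac12\nu(x)^2\le q(x)\le\nu(x)^2,\qquad \tfrac12\nu(x)^2\le\|x\|^2\le2\nu(x)^2,\qquad |x|^2\le m\|x\|^2. \tag{1}$$

**Proof** The function $\sqrt q$ is a quotient norm. The inequalities follow from $\nu(x)\le\nu(p)+|x-p|$ and from the choice $p=x$.

Being a Moreau envelope, $q$ is convex and $C^1$. So $\|\cdot\|$ is smooth, hence uniformly smooth in finite dimension. Since $\phi$ is the Bregman distance of $\|\cdot\|^2$,

$$\phi(x,y)\ge|x-y|^2/m\ge\|x-y\|^2/(2m).$$

This settles the case $m\ge2$. If $m=1$, then $\|x\|^2=\frac32|x|^2$ and the space is Hilbert. $\square$

Both lower bounds use the following notation. Given a real $N\ge1$ and $\varepsilon<1/16$, put $\rho=N/(N+1)$, and let $T$ be the largest integer smaller than $N\log\frac1{16\varepsilon}$. We have $\rho\ge e^{-1/N}$ and $\rho^2/(1-\rho^2)\ge N/3$. Therefore, for all large $n$,

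$$n>T,\qquad \rho^T>16\varepsilon,\qquad \sum_{k=T+1}^n\rho^{2k}\ge\tfrac N4\rho^{2T}. \tag{2}$$

## 3 Upper bounds

We use Popov's method in the accumulated form known as optimistic follow-the-regularized-leader [18], together with restarts as in [10]. The three bounds differ mainly in the choice of the regularizer.

**Algorithm 3.1** [Popov-type algorithm with a given regularizer]

**Initialization:** Take a closed convex set $K\subset C$ containing $x^*$, and a lower semicontinuous $\mu_0$-strongly convex function $\psi:K\to\mathbb R$ with $\mu_0>0$. Put $\sigma=\gamma$ under (CX) and $\sigma=0$ otherwise. Set $\Phi_0=\psi$ and $x_0=y_0=\arg\min_K\psi$.

**Iterative Steps:** For $k\ge1$, put $\lambda_k=\mu_{k-1}/(3L)$ and $\mu_k=\mu_{k-1}+\sigma\lambda_k$.

**Step 1.** Set $y_k=\arg\min_K\{\Phi_{k-1}+\lambda_kf(y_{k-1},\cdot)\}$.

**Step 2.** Set $\Phi_k=\Phi_{k-1}+\lambda_kf(y_k,\cdot)$ and $x_k=\arg\min_K\Phi_k$.

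**Lemma 3.1** *For every $k\ge1$,*

$$\frac{\mu_k}2\|x_k-x^*\|^2-\sum_{i=1}^k\lambda_if(y_i,x^*)\le\psi(x^*)-\min_K\psi.$$

**Proof** Put $a_k=\|y_k-x_k\|$ and $b_k=\|y_k-x_{k-1}\|$. Both functions minimized at step $k$ are $\mu_k$-strongly convex. Using (LC), and then the minimality of $y_k$ and $x_{k-1}$, we get

$$\begin{aligned}
\Phi_k(x_k)&\ge\Phi_{k-1}(x_k)+\lambda_k\big(f(y_{k-1},x_k)-f(y_{k-1},y_k)\big)-\tfrac{\mu_{k-1}}3(a_{k-1}+b_k)a_k\\
&\ge\Phi_{k-1}(x_{k-1})+\tfrac{\mu_{k-1}}2b_k^2+\tfrac{\mu_k}2a_k^2-\tfrac{\mu_{k-1}}6(a_{k-1}^2+b_k^2+2a_k^2)\\
&\ge\Phi_{k-1}(x_{k-1})+\tfrac{\mu_k}6a_k^2-\tfrac{\mu_{k-1}}6a_{k-1}^2.
\end{aligned}$$

Since $a_0=0$, summation gives $\Phi_k(x_k)\ge\min_K\psi$. Combine this with $\Phi_k(x^*)\ge\Phi_k(x_k)+\frac{\mu_k}2\|x_k-x^*\|^2$. $\square$

**Theorem 3.1** *Let $\kappa\ge1$, $0<\alpha\le1$, $0<\varepsilon<1$ and $r=\lceil\log_2(1/\varepsilon)\rceil$. Then*

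$$\mathcal T_{\rm SP}\le\lceil6\kappa/\alpha\rceil r,\qquad \mathcal T_{\rm CV}\le\min\{\lceil12\kappa/\alpha\rceil,\lceil96\kappa^2\rceil+1\}\,r,\qquad \mathcal T_{\rm CX}\le\lceil4\kappa\log(4\kappa/\varepsilon^2)\rceil+2.$$

**Proof** The mean $\bar y$ of $y_1,\dots,y_k$ costs $k$ evaluations. Under (SP), take $K=C$ and $\psi=\frac12\|\cdot-\bar x\|^2$. Lemma 3.1 gives

$$\|\bar y-x^*\|^2\le3\kappa R^2/(2\alpha k).$$

Thus $\lceil6\kappa/\alpha\rceil$ evaluations replace $(\bar x,R)$ by $(\bar y,R/2)$, and we repeat this $r$ times. By Lemma 2.1, the same argument works under (CV) with $12$ in place of $6$.

For the remaining bounds, evaluate $g=f(\bar x,\cdot)$ and take $K=\{y\in C:\|y-\bar x\|\le R\}$. For $y\in K$, (LC) and (S1) give

$$g(x^*)-g(y)\le f(y,x^*)+L\|\bar x-y\|\,\|y-x^*\|\le2LR^2. \tag{3}$$

Under (CX), take $\psi=g$. Then $\mu_k=\gamma(1+\frac1{3\kappa})^k\ge\gamma e^{k/(4\kappa)}$, so $\|x_k-x^*\|^2\le4\kappa R^2e^{-k/(4\kappa)}$. This proves the third bound.

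Under (CV), choose any lower semicontinuous $\gamma$-strongly convex $\psi$ with $|\psi-g|\le LR^2$ on $K$. Such functions exist: by Lemma 2.1, the lower semicontinuous hull of $-f(\cdot,\bar x)$ on $K$ is one. The requirement involves only $g$, so the choice needs no further evaluation. By (3), $\psi(x^*)-\min_K\psi\le4LR^2$. Lemmas 2.1 and 3.1 now give $\|\bar y-x^*\|^2\le24\kappa^2R^2/k$. Hence $\lceil96\kappa^2\rceil+1$ evaluations halve $R$. $\square$

## 4 Lower bounds under strong convexity or concavity

Let $m$ divide $n+1$. Let $V$ be the rooted tree of height $n$ in which each non-leaf vertex has $d$ children, and write $\operatorname{dep}v$ for the depth of $v$. The *layers* are

$$V_i=\{v:im\le\operatorname{dep}v<(i+1)m\}.$$

A *branch* is a path $(v_0,\dots,v_n)$ from the root to a leaf. A *segment* is a set of consecutive vertices of a branch. An *atom* is a vector $\sum_jc_j\mathbf 1_{I_j}\in\mathbb R^V$, where $\sum_jc_j^2\le1$ and the $I_j$ are disjoint segments, each contained in one layer.

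Let $\nu_d$ be the norm whose unit ball is the convex hull of the atoms. It is a finite version of the dual of James's tree norm [9]. Part (c) below is a discrete form of the duality between the spaces $U^2$ and $V^2$ in [6].

**Lemma 4.1** *The norm $\nu=\nu_d$ has the following properties.*

*(a) $m^{-1/2}|x|\le\nu(x)\le|x|$ and $\nu(x)^2=\sum_i\nu(x\mathbf 1_{V_i})^2$.*

*(b) If $W\subset V$ contains all ancestors of its elements, then multiplication by $\mathbf 1_W$ or by $\mathbf 1_{V\setminus W}$ does not increase $\nu$.*

*(c) Fix a branch, write $h_i=h_{v_i}$ and $h_{-1}=0$, and define $D_k$ by $\langle D_kh,h'\rangle=\sum_{i=0}^k(h_i-h_{i-1})h_i'$. Then*

$$\langle D_kh,h\rangle\ge\tfrac12\sum_{i=0}^k(h_i-h_{i-1})^2,\qquad |\langle D_kh,h'\rangle|\le2\nu(h)\nu(h').$$

*(d) Suppose that a matrix $G$ satisfies $\|G\mathbf 1_I\|_{\ell_1}\le M$ and $\|G^\top\mathbf 1_I\|_{\ell_1}\le M$ for every segment $I$ in a layer. Then $|\langle Gh,h'\rangle|\le M\nu(h)\nu(h')$.*

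**Proof** (a) Euclidean unit vectors are atoms, and atoms have Euclidean length at most $\sqrt m$. The squared dual norm of $u$ is $\max\sum_j\langle u,\mathbf 1_{I_j}\rangle^2$, which is additive over the layers. Hence so is $\nu^2$.

(b) Both multiplications map atoms to atoms.

(c) The two sides of the first inequality differ by $h_k^2/2$. For the second, we may assume that $h$ and $h'$ are atoms. The segments of $h'$ meet $\{v_0,\dots,v_k\}$ in disjoint index intervals $(a_j,b_j]$. By telescoping and the Cauchy–Schwarz inequality, it suffices to show that $\sum_j(h_{b_j}-h_{a_j})^2\le4$.

A term vanishes if both of its indices lie in one segment of $h$. Bound each other term by $2h_{b_j}^2+2h_{a_j}^2$. Among these terms, each segment of $h$ contains at most one $b_j$ and at most one $a_j$. The claim follows.

(d) For two families of disjoint segments, the matrix $(\langle G\mathbf 1_{I_i},\mathbf 1_{I'_j}\rangle)_{i,j}$ has absolute row and column sums at most $M$. So its spectral norm is at most $M$. This proves the bound for atoms, and hence in general. $\square$

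For $d=1$ we identify $\mathbb R^V$ with $\mathbb R^{n+1}$. On one layer, a vector $a$ equals its entry of least modulus times the indicator of the layer, plus indicators of segments with coefficients $\pm(a_i-a_{i-1})$. Parts (a) and (c) and the Cauchy–Schwarz inequality therefore give

$$\nu_1(a)^2\le\tfrac2m|a|^2+4m\langle D_na,a\rangle. \tag{4}$$

**Theorem 4.1** *Let $\kappa\ge300$, $0<\alpha\le1$ and $0<\varepsilon<1/16$. Then*

$$\mathcal T_{\rm CV}\ge10^{-5}\kappa\min\{\kappa,1/\alpha\}\log\frac1{16\varepsilon},\qquad \mathcal T_{\rm CX}\ge\frac\kappa{148}\log\frac1{16\varepsilon}.$$

**Proof** We use a resisting oracle in the manner of [15], with one norm that serves all the hidden chains. Put $\beta=\kappa/148$, let $m$ be the largest power of two not exceeding $\min\{m_\alpha,\beta/2\}$, and put $N=\beta m$. Then $N\ge10^{-5}\kappa\min\{\kappa,1/\alpha\}$. Take $\rho,T,n$ as in (2), with $m$ dividing $n+1$, and let $d=3(n+1)$.

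*The space.* Let $\Xi$ consist of the normalizations of the vectors $p-\mathbf 1/d$, where $p\in\mathbb R^d$ is a probability vector with at most $n+1$ nonzero entries. Before normalization these vectors have squared length at least $2/d$ and inner products at least $-1/d$. Thus $\langle\xi,\xi'\rangle\ge-1/2$ on $\Xi$.

Moreover, any $n$ linear functionals have a common zero in $\Xi$. Indeed, by Carathéodory's theorem, their values at $\mathbf 1/d$ are also their values at some such $p$.

In the orthogonal sum $\bigoplus_{k=0}^n(\mathbb R^d)^{\otimes k}$, each $\omega=(\xi_1,\dots,\xi_n)\in\Xi^n$ defines orthonormal vectors $e_0=1$ and $e_k=\xi_1\otimes\dots\otimes\xi_k$. Put $U_\omega a=\sum_ka_ke_k$. Let the unit ball of $\nu$ be the closed convex hull of the Euclidean unit ball and all $U_\omega a$ with $\nu_1(a)\le1$. Lemma 2.2 turns $\nu$ into a space $E\in\mathcal E_\alpha$.

We claim that

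$$\nu_1(U_\omega^\top x)\le3\nu(x). \tag{5}$$

We check the generators of the unit ball. The case $|x|\le1$ is clear. If $x=U_{\omega'}a$, then $U_\omega^\top x=(c_ka_k)_k$, where $c_k=\prod_{i\le k}\langle\xi_i,\xi_i'\rangle$. Put $c_{n+1}=0$. Since $1-t\le3(1-|t|)$ on $[-\frac12,1]$,

$$\sum_{k=0}^n|c_k-c_{k+1}|\le3\sum_{k=0}^n(|c_k|-|c_{k+1}|)=3.$$

So $(c_ka_k)_k$ is a combination of initial truncations of $a$ with total weight at most $3$. Lemma 4.1(b) gives (5).

*The bifunctions.* Let $C=E$ and $U=U_\omega$, and define

$$A=\beta UD_nU^\top+\tfrac1mUU^\top+(\mathrm{Id}-UU^\top),\qquad f(x,y)=\langle Ax-(\beta+\tfrac1m)e_0,\,y-x\rangle.$$

By (1), (5) and Lemma 4.1(c), $|\langle Ah,h'\rangle|\le(36\beta+m)\|h\|\|h'\|$. So (LC) holds with $L=37\beta$. With $a=U^\top h$, inequality (4) and $\beta\ge2m$ give

$$\tfrac12\|h\|^2\le\nu(h)^2\le2\nu_1(a)^2+2|h-Ua|^2\le4\langle Ah,h\rangle.$$

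Hence $f$ is monotone and satisfies (CV) with $\gamma=1/4$, and $L/\gamma=\kappa$. The solution is $x^*=\sum_k\rho^ke_k$, and $\|x^*\|^2\le8\langle Ax^*,x^*\rangle\le16\beta$. Take $\bar x=0$ and $R=4\sqrt\beta$.

*The resisting oracle.* Fix a method with $T$ evaluations, and regard its output as query $T+1$. After query $t$, choose $\xi_t\in\Xi$ so that $e_t$ is orthogonal to the first $t$ queries. At the end, choose the remaining $\xi_k$ so that $e_k$ is orthogonal to all $T+1$ queries.

Query $t$ is then orthogonal to $e_t,\dots,e_n$. Its answer therefore depends only on $\xi_1,\dots,\xi_t$ and can be given at time $t$. By (1) and (2),

$$\|\hat x-x^*\|^2\ge\frac1m\sum_{k=T+1}^n\rho^{2k}\ge\frac{\rho^{2T}R^2}{64}>\varepsilon^2R^2.$$

This proves the first bound.

For the second, take $m=1$ and add $\frac12|y-x|^2$ to $f$. The new bifunction is monotone and satisfies (CX) with $\gamma=1/4$. The left side of (LC) becomes $\beta\langle UD_nU^\top(x-y),z-y\rangle$, so $L=37\beta$ is still valid. The solution and the resisting oracle are unchanged. $\square$

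## 5 Lower bound under strong pseudomonotonicity

In Sect. 4, strong monotonicity away from the hidden chain came from the identity matrix. Its norm from $E$ to $E^*$ is of order $m$, which forced $m\lesssim\kappa$. We now replace it by a bifunction whose Lipschitz-type constant is only of order $\log^3(2m)$.

Assume that $\kappa\ge2000\log_2^3(2/\alpha)$ and $\varepsilon<1/16$. Put

$$m=m_\alpha=2^s,\qquad\beta=\kappa/48,\qquad N=\beta m/17,\qquad R=2\sqrt{N/m}.$$

Then $\beta\ge41(s+1)^3$ and $N\ge2(s+1)^3m$. Take $\rho,T,n$ as in (2), with $m$ dividing $n+1$ and $n$ so large that

$$16sm\rho^{n-m}\le\varepsilon^2R^2. \tag{6}$$

Note that $m(1-\rho)\le1/2$, so $\rho^m\ge1/2$. The branching number $d$ will be chosen last, and no estimate before that depends on it.

Let $\nu=\nu_d$, and let $q$ and $E=(\mathbb R^V,\|\cdot\|)\in\mathcal E_\alpha$ be given by Lemma 2.2. The feasible set is

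$$C=\Big\{x\in\mathbb R_+^V:\ x_{\rm root}\le1,\ \ \sum_{w\text{ child of }v}x_w\le\rho x_v\ \text{ for all }v\Big\}.$$

For $x\in C$, the coordinates of depth $k$ sum to at most $\rho^k$.

Let $\tau$ be uniformly distributed on $[m^{-3},2m^{-3}]$, and let $\mathbb E$ denote the mean over $\tau$. Split $x\in C$ as $u(x)+\Gamma(x)$, where

$$u(x)_v=(x_v-\tau\rho^{\operatorname{dep}v})_+,\qquad \Gamma(x)_v=\min\{x_v,\tau\rho^{\operatorname{dep}v}\}.$$

Call $v$ *heavy* if $u_v>0$. If $v$ has a heavy child, the entries of $u$ at its children sum to at most $\rho(x_v-\tau\rho^{\operatorname{dep}v})$. Hence $u(x)\in C$, and ancestors of heavy vertices are heavy.

We control $u(x)$ by an operator and $\Gamma(x)$ by a bifunction. With $u=u(x)$ and $0/0=0$, define

$$B^\ell(x)_v=u_v-\sum_w\frac{u_w^2}{u_v},\qquad B(x)=\frac4mx+s\sum_{j=0}^{s-1}2^{-j}\,\mathbb EB^{2^j}(x).$$

Here $w$ runs over the descendants of $v$ exactly $\ell$ levels below it. The sum over $w$ lies in $[0,u_v]$, so $B^\ell$ and $B$ are continuous on $C$.

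**Lemma 5.1** *For $x,y\in C$ and $h'\in\mathbb R^V$,*

*(a) $\langle B(y)-B(x),y-x\rangle\ge\mathbb E\,\nu(u(y)-u(x))^2$;*

*(b) $|\langle B(y)-B(x),h'\rangle|\le28(s+1)^3\nu(y-x)\nu(h')$.*

**Proof** Fix $\tau$ and a point of $C$. Let $P$ be the coordinate projection onto the heavy vertices. Put $(Qh)_w=(u_w/u_v)h_v$ if $w$ is heavy with parent $v$, and $(Qh)_w=0$ otherwise. Then $Q=PQP$, and both $Q$ and $Q^\top$ are contractions of $\ell_1$. We write $Q^0=P$.

Let $h=y-x$. Along the segment $x+th$, the heavy set changes only finitely often. Between the changes, the derivatives of $u$ and $B^\ell$ with respect to $t$ are $Ph$ and $G_\ell h$, where

$$G_\ell=P-2S^\top+S^\top S,\qquad S=Q^\ell.$$

In particular,

$$\langle G_\ell h,h\rangle=|(P-Q^\ell)h|^2. \tag{7}$$

(a) Put $M_\ell=\frac1\ell\sum_{i=0}^{\ell-1}Q^i$. We claim that

$$\nu(M_\ell a)\le\sqrt{2/\ell}\,|a|\qquad\text{for }\ell\le m. \tag{8}$$

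From a heavy vertex $w$, start a random walk that moves from $v$ to its child $v'$ with probability $u_{v'}/u_v$. The walk stops with the remaining probability, and at the latest after $\ell-1$ moves. Its trajectory $I_w$ is a segment meeting at most two layers, and the expectation of $\mathbf 1_{I_w}$ is the column of $\ell M_\ell$ indexed by $w$. The columns of non-heavy vertices vanish.

Distinct vertices with depths congruent modulo $\ell$ have disjoint trajectories. So $\nu(\ell M_\ell a)\le\sqrt2|a|$ when $a$ is supported on one congruence class. Summing over the $\ell$ classes proves (8).

Since $M_1=P$ and $M_\ell-M_{2\ell}=\frac12M_\ell(P-Q^\ell)$, we have

$$Ph=M_mh+\tfrac12\sum_{j=0}^{s-1}M_{2^j}(P-Q^{2^j})h.$$

By (7), (8) and the Cauchy–Schwarz inequality,

$$\nu(Ph)^2\le\frac4m|h|^2+s\sum_{j=0}^{s-1}2^{-j}\langle G_{2^j}h,h\rangle.$$

Integrate over $t\in[0,1]$, apply Jensen's inequality on the left, and take the mean over $\tau$.

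(b) Let $I$ be a segment in a layer. If it has no heavy vertex, then $G_\ell\mathbf 1_I=G_\ell^\top\mathbf 1_I=0$, and we put $\Lambda=0$. Otherwise its heavy vertices form an initial part $w_0,\dots,w_p$, and we put

$$\Lambda=1+\sum_{i=1}^p\big(1-u_{w_i}/u_{w_{i-1}}\big).$$

The vector $(P-Q)\mathbf 1_I$ has entry $1$ at $w_0$ and entry $1-u_{w_i}/u_{w_{i-1}}$ at $w_i$. Its mass on the other children of $w_{i-1}$ is at most $1-u_{w_i}/u_{w_{i-1}}$, and its mass on the children of $w_p$ is at most $1$. So its $\ell_1$ norm is at most $2\Lambda$.

The vector $(P-Q^\top)\mathbf 1_I$ has mass $\Lambda$ on $I$ and at most $1$ at the parent of $w_0$. It therefore obeys the same bound.

Because $P-S=\sum_{i<\ell}Q^i(P-Q)$, and likewise for the transposes, both $(P-S)\mathbf 1_I$ and $(P-S^\top)\mathbf 1_I$ have $\ell_1$ norm at most $2\ell\Lambda$. The identities

$$G_\ell=(P-S^\top)-S^\top(P-S),\qquad G_\ell^\top=2(P-S)-(P-S^\top)-S^\top(P-S)$$

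then show that $G_\ell\mathbf 1_I$ and $G_\ell^\top\mathbf 1_I$ have $\ell_1$ norm at most $8\ell\Lambda$.

It remains to estimate $\mathbb E\Lambda$ at a fixed point $x'\in C$. The numbers $\rho^{-\operatorname{dep}w}x'_w$, $w\in I$, form a nonincreasing sequence $\zeta_0,\zeta_1,\dots$ of at most $m$ terms in $[0,1]$. We have

$$u_{w_i}/u_{w_{i-1}}=\rho\,(\zeta_i-\tau)/(\zeta_{i-1}-\tau).$$

Since $1-\rho t\le(1-\rho)+\log(1/t)$ for $0<t\le1$, it follows that

$$\Lambda\le\tfrac32+\log\frac1{\zeta_p-\tau}.$$

For $r\ge0$, the probability that $0<\zeta_i-\tau<e^{-r}$ for some $i$ is at most $\min\{1,m^4e^{-r}\}$. Integrating in $r$ gives

$$\mathbb E\Lambda\le\tfrac52+4\log m\le3(s+1).$$

Thus Lemma 4.1(d) applies to $s\sum_j2^{-j}\mathbb EG_{2^j}$ with $M=24(s+1)^3$. Also $\frac4m|h||h'|\le4\nu(h)\nu(h')$. Integration over $t$ and Fubini's theorem give (b). $\square$

Next, put $c_v=\frac{12}m\rho^{\operatorname{dep}v}$ and define

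$$g(y)=|\Gamma(y)|^2+\langle c,u(y)\rangle,\qquad b_\tau(x,y)=g(y)-g(x)-q(\Gamma(y)-\Gamma(x)).$$

**Lemma 5.2** *For all $x,y,z\in C$,*

*(a) $b_\tau(x,y)+b_\tau(y,x)\le-\nu(\Gamma(y)-\Gamma(x))^2$;*

*(b) $b_\tau(x,z)-b_\tau(x,y)-b_\tau(y,z)\le2\nu(x-y)\nu(y-z)$;*

*(c) $\mathbb Eb_\tau(x,\cdot)$ extends to a finite convex function on $\mathbb R^V$.*

**Proof** Part (a) follows from $2q\ge\nu^2$.

(b) Put $a=\Gamma(y)-\Gamma(x)$ and $a'=\Gamma(z)-\Gamma(y)$. The left side equals $q(a)+q(a')-q(a+a')$. The triangle inequality for $\sqrt q$ bounds this by $2\sqrt{q(a)q(a')}\le2\nu(a)\nu(a')$.

Now $a$ is the integral of $(\mathrm{Id}-P)(y-x)$ along the segment from $x$ to $y$. So $\nu(a)\le\nu(y-x)$ by Lemma 4.1(b), and similarly $\nu(a')\le\nu(z-y)$.

(c) With $a$ as above, the definition of $q$ gives

$$b_\tau(x,y)=\langle c,y-x\rangle+\max_p\big\{\langle2p+2\Gamma(x)-c,\,a\rangle-|p|^2-\nu(p)^2\big\}. \tag{9}$$

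By Lemma 4.1(a), this maximization splits over the layers. On each layer the maximizer is the image of $a$ under a Euclidean proximal mapping fixing $0$. Hence $|p\mathbf 1_{V_i}|\le|a\mathbf 1_{V_i}|$. Since $\Gamma(x)$ and $\Gamma(y)$ are nonnegative,

$$|a\mathbf 1_{V_i}|^2\le\sum_{v\in V_i}\tau\rho^{\operatorname{dep}v}(x_v+y_v)\le4m^{-2}\rho^{2im}.$$

As $\rho^m\ge1/2$, we may restrict the maximum in (9) to the fixed box $|p_v|\le\frac4m\rho^{\operatorname{dep}v}$.

On this box $2p+2\Gamma(x)-c\le0$ coordinatewise, while each $\Gamma(y)_v$ is concave in $y\in\mathbb R^V$. The restricted maximum is therefore finite and convex in $y$ on all of $\mathbb R^V$. It is continuous in $\tau$, so its mean is also finite and convex. $\square$

We now hide a branch. As in [20], the bifunction will not react to small hidden coordinates. Put $\eta=1/(4\beta m)$ and $\delta=\rho^ne^{-2/\eta}\le\rho^n/2$. Choose a nondecreasing $C^1$ function $\chi$ with

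$$\chi=0\text{ on }[0,\delta],\qquad\chi=1\text{ on }[\rho^n,\infty),\qquad t\chi'(t)\le\eta.$$

A smooth step in the variable $\log t$ will do. For a branch $\omega=(v_0,\dots,v_n)$, write $x_k=x_{v_k}$, and let $e_k$ be the coordinate vector of $v_k$. Define

$$H_\omega(x)=\beta(x_0-2)e_0+\beta\sum_{k=1}^n\chi(x_{k-1})(x_k-x_{k-1})e_k, \tag{10}$$

$$f_\omega(x,y)=\langle B(x)+H_\omega(x),y-x\rangle+\mathbb Eb_\tau(x,y),\qquad z^\omega=\sum_{k=0}^n\rho^ke_k\in C.$$

**Lemma 5.3** *The bifunction $f_\omega$ satisfies Condition S with $L=6\beta$, and*

$$f_\omega(x,y)+f_\omega(y,x)\le-\tfrac18\|x-y\|^2. \tag{11}$$

*Its solution satisfies $\|x^*-z^\omega\|\le\varepsilon R$ and $\|x^*\|\le R$.*

**Proof** On $C$, the sequence $1,\chi(x_0),\dots,\chi(x_{n-1})$ is nonincreasing. So the Jacobian of $H_\omega$ is $\beta$ times a convex combination of $D_0,\dots,D_n$, plus the terms containing $\chi'$. Since $|x_k-x_{k-1}|\le x_{k-1}$, the latter form a matrix of Euclidean operator norm at most $\beta\eta=1/(4m)$. Lemma 4.1 gives

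$$\langle H_\omega'(x)h,h\rangle\ge-\tfrac14\nu(h)^2,\qquad|\langle H_\omega'(x)h,h'\rangle|\le(2\beta+\tfrac14)\nu(h)\nu(h').$$

Also,

$$\nu(u(y)-u(x))^2+\nu(\Gamma(y)-\Gamma(x))^2\ge\tfrac12\nu(y-x)^2.$$

By Lemmas 5.1(a) and 5.2(a), the left side of (11) is thus at most $-\frac14\nu(x-y)^2$. Now (1) gives (11).

By Lemmas 5.1(b) and 5.2(b), condition (LC) holds in the norm $\nu$ with constant

$$28(s+1)^3+2+2\beta+\tfrac14\le3\beta.$$

By (1), it holds in $E$ with $L=6\beta$. The bifunction is continuous, convex in its second argument and zero on the diagonal, and $C$ is compact and convex. Ky Fan's theorem [3] therefore provides a solution.

Write $z=z^\omega$ and let $y\in C$. Then $y\le z$ on $\omega$, and $y\ge0=z$ off $\omega$. We bound the three parts of $f_\omega(z,y)$ from below in terms of

$$\Sigma=\frac1m\sum_{k=0}^n\rho^k(z_k-y_k).$$

First, $u(z)=(1-\tau)_+z$, so $B(z)$ vanishes off $\omega$. For $k\le n-\ell$ we have

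$$B^\ell(z)_{v_k}\le\rho^k(1-\rho^{2\ell})\le2\ell\rho^k/N,$$

and for every $k$ we have $B^\ell(z)_{v_k}\le\rho^k$. Since $2s^2/N\le1/m$,

$$\langle B(z),y-z\rangle\ge-5\Sigma-2sm\rho^{n-m}.$$

Second, take $x=z$ and $p=0$ in (9). A vertex off $\omega$ contributes $c_v(y_v-\Gamma(y)_v)\ge0$. A vertex on $\omega$ contributes at least $c_v(y_v-z_v)$, because $2\Gamma(z)_v-c_v\le0$ and $\Gamma(y)_v\le\Gamma(z)_v$. So $b_\tau(z,y)\ge-12\Sigma$.

Third, $H_\omega(z)$ has entry $-\beta$ at the root and entry $-\beta\rho^k/N=-17\rho^k/m$ at $v_k$ for $k\ge1$. So $\langle H_\omega(z),y-z\rangle\ge17\Sigma$.

Adding the three estimates gives $f_\omega(z,y)\ge-2sm\rho^{n-m}$. By (11) and (6),

$$\|x^*-z\|^2\le-8f_\omega(z,x^*)\le\varepsilon^2R^2.$$

Finally, $z\mathbf 1_{V_i}$ is $\rho^{im}$ times a convex combination of indicators of segments. Hence

$$\nu(z)^2\le(1-\rho^{2m})^{-1}\le1+N/(2m)\le N/m.$$

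Thus $\|z\|\le R/\sqrt2$ and $\|x^*\|\le R$. $\square$

**Theorem 5.1** *Let $0<\alpha\le1$, $\kappa\ge2000\log_2^3(2/\alpha)$ and $0<\varepsilon<1/16$. Then*

$$\mathcal T_{\rm SP}\ge\frac{\kappa}{4000\,\alpha}\log\frac1{16\varepsilon}. \tag{12}$$

*More precisely, there is a finite family of strongly monotone instances with $L/\gamma=\kappa$, all on one polytope in one finite dimensional space of class $\mathcal E_\alpha$, with the following property. Every randomized method making fewer evaluations than the right side of (12) succeeds with probability at most $1/4$ on some member of the family.*

**Proof** Take $d\ge4(n+1)/\delta$, $\bar x=0$, and the family $\{f_\omega\}$. By Lemma 5.3, each member satisfies (SP) with $\gamma=1/8$, and $L/\gamma=48\beta=\kappa$. Since $N=\kappa m/816>\kappa/(4000\alpha)$, it suffices to consider methods making exactly $T$ evaluations. Regard the output as query $T+1$.

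Choose $\omega$ uniformly at random. Consider an auxiliary run in which query $t$ is answered with the sum in (10) restricted to $k\le t$. In this run, the $t$-th query $x^{(t)}$ depends only on the method's random seed and on $v_0,\dots,v_{t-1}$.

Its coordinates at the children of $v_{t-1}$ sum to at most $1$, and $v_t$ is uniform among these children. Therefore

$$\mathbb P\big(x^{(t)}_{v_t}>\delta\text{ for some }t\le T+1\big)\le\frac{T+1}{d\delta}\le\frac14.$$

Outside this event, $x^{(t)}_{v_k}\le\delta$ for all $k\ge t$. The omitted terms of (10) then vanish, so the true run coincides with the auxiliary one. In that case $\hat x_{v_k}\le\rho^k/2$ for $k>T$, and (1) and (2) give

$$\|\hat x-z^\omega\|^2\ge\frac1{4m}\sum_{k=T+1}^n\rho^{2k}\ge\frac{\rho^{2T}R^2}{64}>4\varepsilon^2R^2.$$

By Lemma 5.3, $\|\hat x-x^*\|>\varepsilon R$. So the success probability is at most $1/4$ on average over $\omega$, and hence for some $\omega$. $\square$

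**Remark 5.1** For $\varepsilon\le1/32$ we have $\log\frac1{16\varepsilon}\ge\frac15\log\frac1\varepsilon$. Theorems 3.1, 4.1 and 5.1 therefore give the table in Sect. 1. The bifunctions $f_\omega$ satisfy Condition B of [7], so (12) limits every method under the hypotheses of [7, Theorem 4.1].

**Remark 5.2** The term $b_\tau$ is essential when $1/\alpha$ is much larger than $\kappa$. Suppose that $E$ is finite dimensional, $C$ has an interior point, and $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is $L$-Lipschitz and $\gamma$-strongly monotone. By Rademacher's theorem, $F$ is differentiable at some interior point. Its derivative there gives a quadratic form $\Theta$ with

$$\gamma\|h\|^2\le\Theta(h)\le L\|h\|^2.$$

A method can select some form with these bounds without any evaluation. Lemma 3.1 with $\psi=\frac12\Theta(\cdot-\bar x)$ then halves $R$ in $\lceil6\kappa^2\rceil$ evaluations, whatever $\alpha$ is.

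## 6 Conclusions and open questions

The three hypotheses that give strong convergence in [7] have different worst-case costs. In the ranges stated in Sect. 1, the geometry of the space multiplies the Euclidean cost $\kappa\log(1/\varepsilon)$ by a factor of order $1$ under (CX), $\min\{\kappa,1/\alpha\}$ under (CV), and $1/\alpha$ under (SP). A Popov-type method attains each of these orders.

We have not determined $\mathcal T_{\rm SP}$ when $\kappa<2000\log_2^3(2/\alpha)$. We also do not know whether randomization helps under (CV), or whether the term $\kappa\log\kappa$ in the upper bound under (CX) is needed when $\varepsilon>1/\kappa$. Finally, the $\kappa^2$ bound under (CV) selects its regularizer nonconstructively, and an implementable version would be of interest.
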